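\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{discussion}{Discussion}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wF}{\widehat{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\lVert #1\rVert_\infty}
\newcommand{\Fit}{\mathsf{Fit}}

\title{A Short Proof of Corrected Sample Complexity Bounds\\ for Multi-task Pure Exploration in Bilinear Bandits}
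\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding the best pair of arms in each of $M$ bilinear bandits of rank $r$ that share a $k_1\times k_2$ representation. Mukherjee, Xie, Hanna and Nowak (2023) state a sample complexity of $\tO(M(k_1+k_2)r/\Delta^2)$ plus terms independent of the gap $\Delta$, and a similar bound for one task. We show that both theorems are false as printed: their additive terms are too small for any algorithm. We then prove both bounds with the same leading terms and corrected additive terms, still independent of $\Delta$. The printed bounds follow whenever $\Delta$ is below an explicit threshold. Our algorithm repeatedly halves the entrywise error of the reward matrices by sampling a few rows and columns. Its analysis rests on a determinant argument, a scalar tail bound and an algebraic identity.
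\end{abstract}

\section{Introduction}
\label{sec:intro}

A bilinear bandit \citep{jun2019bilinear} models experiments on pairs of objects, such as a drug and a protein. The learner chooses $x\in\X\subset\R^{d_1}$ and $z\in\Z\subset\R^{d_2}$ and sees a noisy value of $x^\top\Theta z$, where the unknown matrix $\Theta$ has rank $r$. In pure exploration, the learner must name the best pair with confidence $1-\delta$. Ignoring the rank gives a linear bandit, which can be solved with $\tO(d_1d_2/\Delta^2)$ samples, where $\Delta$ is the smallest gap \citep{fiez2019}.

In the multi-task version there are $M\gg d_1,d_2$ parameters $\Theta_m=B_1D_mB_2^\top$. The factors $B_1\in\R^{d_1\times k_1}$ and $B_2\in\R^{d_2\times k_2}$ are unknown and common to all tasks. Pulling $(x,z)$ in task $m$ returns
\begin{equation}
F_m(x,z)+\text{noise},\qquad F_m(x,z):=x^\top\Theta_m z .
\end{equation}
Building on the linear case of \citet{du2023}, \citet{mukherjee2023} proposed the algorithm GOBLIN. With $S_r$ the $r$-th singular value of the parameter, their Theorems 1 and 2 state the sample complexities
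\begin{align}
&\tO\Big(\frac{(d_1+d_2)r}{\Delta^2}+\frac{\sqrt{d_1d_2r}}{S_r}\Big) &&\text{for one task,}\label{eq:old1}\\
&\tO\Big(\frac{M(k_1+k_2)r}{\Delta^2}+\frac{M\sqrt{k_1k_2r}}{S_r}+\frac{\sqrt{d_1d_2r}}{S_r}\Big) &&\text{for $M$ tasks.}\label{eq:old2}
\end{align}
Their argument combines Stein's identity, matrix concentration, nuclear norm penalization, the Davis--Kahan theorem and regularized optimal design. A fixed-budget version was studied later \citep{mukherjee2025}, but we know of no other argument for \eqref{eq:old1} or \eqref{eq:old2}. This raises two questions:
\begin{quote}
\textbf{1) Are the bounds \eqref{eq:old1} and \eqref{eq:old2} attainable as printed?}\\[4pt]
\textbf{2) Do their leading terms have a short and elementary proof?}
\end{quote}
The answers are no and yes, respectively. Our contributions are as follows.

\textbf{1)} For one task, we prove the bound $\tO((d_1+d_2)r/\Delta^2)$ plus a gap-independent term (Theorem~\ref{thm:single}).

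\textbf{2)} For $M\ge\max\{d_1,d_2\}$ tasks, we prove the bound $\tO(M(k_1+k_2)r/\Delta^2)$ plus two gap-independent terms (Theorem~\ref{thm:multi}). As in \eqref{eq:old2}, one of these is paid per task and the other only once.

\textbf{3)} We show that no algorithm satisfies \eqref{eq:old1} or \eqref{eq:old2} on all instances (Proposition~\ref{prop:lower}). Each of our additive terms is matched by a lower bound on a family of rank-one instances.

What we prove is thus a corrected statement, with larger additive terms than the printed one. It concerns a simpler algorithm than GOBLIN. Like \eqref{eq:old1} and \eqref{eq:old2}, it bounds the number of samples and says nothing about running time.

Several ingredients come from earlier work. \citet{jun2019bilinear} observed that the part of $\Theta$ outside both estimated subspaces is of second order. \citet{jedra2024} control this part entrywise for standard basis arms, by a leave-one-out analysis whose bounds depend on coherence and condition number. Reconstructing a matrix from rows and columns of maximal volume goes back to \citet{goreinov1997}. Noisy row and column sampling is used by \citet{shah2020}, with known anchors, and by \citet{stojanovic2024}, with anchors learned spectrally. The three-stage plan and the use of the average task are from \citet{mukherjee2023}. Our simplification is to work in the entrywise norm throughout, so that no singular vector is ever estimated.

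\medskip\noindent\textbf{Preliminaries:} The sets $\X,\Z$ are finite, span $\R^{d_1},\R^{d_2}$, and lie in the unit balls. We assume $\|\Theta_m\|_F\le S_0\le1$ with $S_0$ known; a larger constant $S_0$ is handled by rescaling the rewards. The noise is centered and $1$-sub-Gaussian given the past and the current choice. A \emph{sample} is one pull in one task. Tasks may receive different numbers of pulls, as they do in GOBLIN. Each task has a unique best pair, and $\Delta$ is the least gap, over all tasks, between the best pair and any other. In our theorems, $\tO$ hides only an absolute constant and the factor $L:=\log(M|\X||\Z|\log_2(8/\Delta)/\delta)$.

We view $F_m$ as an $\X\times\Z$ matrix and write $\nm{\cdot}$ for the \emph{largest absolute entry}. The \emph{strength} $s(F)$ of a nonzero matrix $F$ is the largest number such that
\begin{equation}
s(F)\,\nm{UFV}\le\nm{UF}\,\nm{FV}\qquad\text{for all matrices }U,V\text{ of compatible size.}
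\label{eq:strength}
\end{equation}
It is enough to check this for row vectors $U$ and column vectors $V$. We always have $s(F)\le\nm F$, with equality in rank one. The strength is an entrywise counterpart of $S_r$. The two are related through the $E$-optimal design value of the arm sets,
\[
\rho:=\min_{\lambda}\Big\|\Big(\sum_{x,z}\lambda(x,z)\,(x\otimes z)(x\otimes z)^\top\Big)^{-1}\Big\|_{\mathrm{op}},
\]
where $\lambda$ ranges over distributions on $\X\times\Z$.

\begin{lemma}\label{lem:strength}
If $F(x,z)=x^\top\Theta z$ and the least nonzero singular value of $\Theta$ is at least $S$, then $s(F)\ge S/\sqrt\rho$.
\end{lemma}

Our algorithms take as input a number $0<s\le\min_m s(F_m)$. A learner who is given $S_r$, as GOBLIN is, can use $s=S_r/\sqrt\rho$. Lemmas~\ref{lem:strength}--\ref{lem:fit} are proved in Appendix~\ref{app:tools}, each in a few lines.

\section{Pure Exploration with a Single Task}
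\label{sec:single}

In this section $M=1$ and we drop the task index. The algorithm has two stages. It first estimates all of $F$ to a fixed accuracy. It then runs phases $\ell=0,1,\dots$, each of which halves the error.

\subsection{A Coarse Estimate of $F$ (Stage 1)}

Call a square matrix an \emph{$n$-spanner} if it has at most $2n$ nonzero columns and each of its rows has Euclidean norm at most $1$. The next lemma restates the existence of small volumetric spanners \citep{hazan2016,bhaskara2023}.

\begin{lemma}\label{lem:spanner}
Every subspace of $\R^p$ of dimension at most $n$ is the range of a projection that is an $n$-spanner.
\end{lemma}

If $P$ and $Q$ are spanners, then $PFQ^\top$ depends on few entries of $F$ and does not amplify the noise in them. This gives our only sampling routine.

\begin{lemma}\label{lem:measure}
Let $G$ be a matrix with $p$ entries, each of which can be sampled with centered sub-Gaussian noise of variance proxy $2$. Let $P$ be an $n$-spanner, $Q$ an $n'$-spanner, and $\eps,\delta'\in(0,1]$. Then $O(nn'\eps^{-2}\log(2p/\delta'))$ samples give an estimate of $PGQ^\top$ whose error in $\nm\cdot$ is at most $\eps$ with probability at least $1-\delta'$.
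\end{lemma}

We call this \emph{measuring $PGQ^\top$ to accuracy $\eps$}. The $j$-th measurement of a run uses $\delta'=\delta/(2j^2)$.

By Lemma~\ref{lem:spanner}, fix a $d_1$-spanner $A_1$ that projects onto the linear functions on $\X$, and a $d_2$-spanner $A_2$ that does the same for $\Z$. Then $A_1F=F=FA_2^\top$. Stage 1 measures $F=A_1FA_2^\top$ to accuracy $\eps_0$, where
\begin{equation}
\eps_0:=\frac{s}{200\,r},\qquad \eps_\ell:=2^{-\ell}\eps_0 .
\label{eq:eps}
\end{equation}

\subsection{Halving the Error (Stage 2, Phase $\ell$)}

Given an estimate $\widehat G$, choose a matrix of rank at most $n$ that is closest to it in $\nm\cdot$. Let $\Fit(\widehat G,n)$ be a pair $(P,Q)$ of $n$-spanners that project onto the column space and the row space of that matrix.

\begin{lemma}\label{lem:fit}
If $G$ has rank at most $n$, $\nm{\widehat G-G}\le\eps$, and $(P,Q)=\Fit(\widehat G,n)$, then
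\[
\nm{(I-P)G}\le5\sqrt n\,\eps,\qquad \nm{G(I-Q)^\top}\le5\sqrt n\,\eps .
\]
\end{lemma}

Phase $\ell$ fits $r$-spanners $(P,Q)$ to the current estimate of $F$ and measures the three terms of
\begin{equation}
T:=A_1FQ^\top+PFA_2^\top-PFQ^\top .
\label{eq:T}
\end{equation}
For the stopping rule, call a matrix \emph{$\eps$-separated} if its largest entry exceeds every other entry by more than $2\eps$.

\begin{algorithm}[ht]
\caption{Error halving for a single task}
\label{alg:single}
\begin{algorithmic}[1]
\State Input: $\X,\Z,\delta,r,s$.
\State \textbf{(Stage 1)} Measure $A_1FA_2^\top$ to accuracy $\eps_0$ and call the result $\wF$.
\For{$\ell=0,1,2,\dots$}
\State If $\wF$ is $\eps_\ell$-separated, return the pair at which it is largest.
\State \textbf{(Stage 2)} Let $(P,Q)=\Fit(\wF,r)$ and measure each term of \eqref{eq:T} to accuracy $\eps_\ell/12$.
\State Replace $\wF$ by the resulting estimate of $T$.
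\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Analysis for a Single Task}

\begin{theorem}\label{thm:single}
With probability at least $1-\delta$, Algorithm~\ref{alg:single} stops and outputs the best pair after
\[
\tO\Big(\frac{(d_1+d_2)r}{\Delta^2}+\frac{d_1d_2r^2}{s^2}\Big)
\]
samples. One may take $s=S_r/\sqrt\rho$.
\end{theorem}

\begin{discussion}
The first term is that of \eqref{eq:old1}. It involves no singular value, condition number or design value. The second term is the cost of Stage 1. It is dominated by the first when $\Delta\le s/\sqrt{r\min\{d_1,d_2\}}$, and in that range \eqref{eq:old1} holds as printed.
\end{discussion}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\textbf{Step 1 (Good event):} Since $\sum_j\delta/(2j^2)<\delta$, with probability at least $1-\delta$ every measurement has its stated accuracy. We work on this event.

\textbf{Step 2 (The error halves):} We show by induction that $\nm{\wF-F}\le\eps_\ell$ at the start of phase $\ell$. Stage 1 gives the case $\ell=0$. Since $A_1F=F=FA_2^\top$,
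\[
F-T=(I-P)F(I-Q)^\top .
\]
By \eqref{eq:strength}, Lemma~\ref{lem:fit} and \eqref{eq:eps},
\begin{equation}
\nm{(I-P)F(I-Q)^\top}\le\frac{\nm{(I-P)F}\,\nm{F(I-Q)^\top}}{s}\le\frac{25r\eps_\ell^2}{s}\le\frac{\eps_\ell}{8}.
\label{eq:second}
\end{equation}
The three measurements add an error of at most $\eps_\ell/4$. Hence the new estimate is within $\eps_{\ell+1}$ of $F$.

\textbf{Step 3 (Stopping):} By Step 2, an $\eps_\ell$-separated estimate has the same maximizer as $F$, so the output is correct. Moreover, $\wF$ is $\eps_\ell$-separated once $4\eps_\ell<\Delta$. Only phases with $\eps_\ell\ge\Delta/4$ therefore draw samples. There are at most $\log_2(8/\Delta)$ of them, and over these phases $\sum_\ell\eps_\ell^{-2}=O(\Delta^{-2})$.

\textbf{Step 4 (Counting samples):} Every logarithm arising from Lemma~\ref{lem:measure} is $O(L)$. Stage 1 costs $\tO(d_1d_2/\eps_0^2)$, and phase $\ell$ costs $\tO((d_1r+rd_2+r^2)/\eps_\ell^2)$. Summing gives the theorem.
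\end{proof}

\section{Pure Exploration with a Shared Representation}
\label{sec:multi}

We now consider $M$ tasks. Let $k:=\max\{k_1,k_2\}$, $\bar\Theta:=\frac1M\sum_m\Theta_m$ and $\bar F:=\frac1M\sum_mF_m$.

\begin{assumption}[Shared low rank]\label{ass:rank}
Each $\Theta_m$ equals $B_1D_mB_2^\top$ for some $D_m\in\R^{k_1\times k_2}$ and has rank $r$. Here $k_1\le d_1$ and $k_2\le d_2$.
\end{assumption}

\begin{assumption}[Diversity]\label{ass:div}
The column and row spaces of $\bar\Theta$ contain those of every $\Theta_m$, and the least nonzero singular value of $\bar\Theta$ is at least $\sigma>0$.
\end{assumption}

\citet{mukherjee2023} require $\sigma_{\min}(\bar\Theta)\ge c_0/S_r$, so that $B_1$ and $B_2$ can be recovered from $\bar\Theta$. As $\bar\Theta$ is rank deficient in their setting, this must refer to the singular values on the shared subspaces. Assumption~\ref{ass:div} is that condition, with $\sigma=c_0/S_r$. The algorithm takes a number $0<\gamma\le s(\bar F)$, and Lemma~\ref{lem:strength} allows $\gamma=\sigma/\sqrt\rho$. Appendix~\ref{app:remarks} treats unknown $\sigma$, as well as tasks whose average does not span the shared subspaces.

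The plan is to run Algorithm~\ref{alg:single} in every task, with the large spanners $A_1,A_2$ replaced by small shared ones $P,Q$. The error this causes is corrected for all tasks at once.

\subsection{Learning the Shared Spanners (Stage 1)}

Pulling $(x,z)$ in a uniformly random task gives a sample of $\bar F(x,z)$. Since $\nm{F_m}\le1$, Hoeffding's lemma shows that its noise has variance proxy $2$. Set
\begin{equation}
\theta:=\frac{\eps_0}{6S_0\sqrt k}\le\frac1{1200\sqrt k},
\label{eq:theta}
\end{equation}
where the inequality uses $s\le S_0$. We measure $\bar F=A_1\bar FA_2^\top$ to accuracy $\theta\gamma/(5\sqrt k)$ and apply $\Fit(\cdot,\min\{k_1,k_2\})$ to the result. This gives a $k_1$-spanner $P$ and a $k_2$-spanner $Q$, which stay fixed for the rest of the run.

\subsection{A Coarse Estimate per Task (Stage 2)}

For each task $m$, we measure $PF_mQ^\top$ to accuracy $\eps_0/2$ and call the result $\wF_m$.

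\subsection{Halving the Error in All Tasks (Stage 3, Phase $\ell$)}

Let $H$ consist of $F_1,\dots,F_M$ placed side by side, and let $K$ consist of the same matrices stacked vertically. By Assumption~\ref{ass:rank}, their ranks are at most $k_1$ and $k_2$. Assemble $\widehat H$ and $\widehat K$ from the current estimates in the same way, and compute
\begin{equation}
(P_m,Q_m)=\Fit(\wF_m,r),\qquad(\,\cdot\,,W_1)=\Fit(\widehat H,k_1),\qquad(W_2,\,\cdot\,)=\Fit(\widehat K,k_2).
\label{eq:fits}
\end{equation}
Write $[\,\cdot\,]_m$ for the block that belongs to task $m$. The counterpart of \eqref{eq:T} is
\begin{equation}
\begin{split}
T_m:={}&PF_mQ_m^\top+P_mF_mQ^\top-P_mF_mQ_m^\top\\
&+\big[A_1HW_1^\top-PHW_1^\top\big]_m+\big[W_2KA_2^\top-W_2KQ^\top\big]_m .
\end{split}
\label{eq:Tm}
\end{equation}
The three products on the first line are measured separately for each task. The four on the second line are measured once per phase and serve all tasks.

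\begin{algorithm}[ht]
\caption{Error halving for $M$ tasks}
\label{alg:multi}
\begin{algorithmic}[1]
\State Input: $\X,\Z,\delta,r,k_1,k_2,S_0,s,\gamma$.
\State \textbf{(Stage 1)} Measure $\bar F$ to accuracy $\theta\gamma/(5\sqrt k)$ and fit the shared spanners $P,Q$.
\State \textbf{(Stage 2)} For each $m$, measure $PF_mQ^\top$ to accuracy $\eps_0/2$ and call the result $\wF_m$.
\For{$\ell=0,1,2,\dots$}
\State If every $\wF_m$ is $\eps_\ell$-separated, return their maximizers.
\State \textbf{(Stage 3)} Compute \eqref{eq:fits} and measure the $3M+4$ products in \eqref{eq:Tm} to accuracy $\eps_\ell/28$.
\State Replace each $\wF_m$ by the resulting estimate of $T_m$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Analysis for Multiple Tasks}

\begin{theorem}\label{thm:multi}
Under Assumptions~\ref{ass:rank} and~\ref{ass:div}, with probability at least $1-\delta$, Algorithm~\ref{alg:multi} stops and outputs the best pair of every task after
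\[
\tO\Big(\frac{M(k_1+k_2)r+d_1k_1+d_2k_2}{\Delta^2}+\frac{Mk_1k_2r^2}{s^2}+\frac{d_1d_2k^2r^2S_0^2}{s^2\gamma^2}\Big)
\]
samples in total. If $M\ge\max\{d_1,d_2\}$, the first term is $\tO(M(k_1+k_2)r/\Delta^2)$. One may take $s=S_r/\sqrt\rho$ and $\gamma=\sigma/\sqrt\rho$.
\end{theorem}

\begin{discussion}
The three terms are the costs of Stages 3, 2 and 1, in parallel with \eqref{eq:old2}. Suppose $M\ge\max\{d_1,d_2\}$, as in \citet{mukherjee2023}. Then the first term dominates, and \eqref{eq:old2} holds as printed, whenever
\[
\Delta\le\frac{s}{\sqrt{kr}}\,\min\Big\{1,\ \frac{\gamma}{S_0}\sqrt{\frac{M}{d_1d_2}}\Big\}.
\]
For linear tasks, \citet{du2023} learn the representation at a cost that grows as $\Delta^{-2}$ times the squared $E$-optimal design value. Here the design value and the diversity enter only the gap-independent terms.
\end{discussion}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
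We again work on the event, of probability at least $1-\delta$, that all measurements are accurate. Let $\U$ be the span of the columns of all the $F_m$, and $\V$ the span of their rows.

\textbf{Step 1 (The shared spanners nearly fix $\U$ and $\V$):} By Assumption~\ref{ass:div} and because the arm sets span, $\U$ and $\V$ are the column and row spaces of $\bar F$. Lemma~\ref{lem:fit} gives $\nm{(I-P)\bar F}\le\theta\gamma$. Any matrix $G$ with columns in $\U$ can be written as $\bar FV$, so we may apply \eqref{eq:strength} to $(I-P)\bar FV$. Together with the same argument for rows, this gives
\begin{equation}
\begin{aligned}
\nm{(I-P)G}&\le\theta\nm G&&\text{if the columns of $G$ lie in $\U$,}\\
\nm{G(I-Q)^\top}&\le\theta\nm G&&\text{if the rows of $G$ lie in $\V$.}
\end{aligned}
\label{eq:contract}
\end{equation}

\textbf{Step 2 (Coarse estimates):} Write $F_m-PF_mQ^\top=(I-P)F_m+PF_m(I-Q)^\top$. By \eqref{eq:contract}, the first term has norm at most $\theta S_0$, so $\nm{PF_m}\le2S_0$. The rows of $PF_m$ lie in $\V$, so the second term has norm at most $2\theta S_0$. Since $3\theta S_0\le\eps_0/2$, Stage 2 ends with $\nm{\wF_m-F_m}\le\eps_0$ for all $m$.

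\textbf{Step 3 (The error halves):} Suppose $\nm{\wF_m-F_m}\le\eps_\ell$ for all $m$. Put $C_m:=[HW_1^\top]_m$ and $R_m:=[W_2K]_m$. Since $A_1H=H$ and $KA_2^\top=K$, the second line of \eqref{eq:Tm} equals $(I-P)C_m+R_m(I-Q)^\top$. Expanding both sides verifies the identity
\begin{equation}
\begin{split}
F_m-T_m={}&(I-P_m)F_m(I-Q_m)^\top\\
&+(I-P)(F_mQ_m^\top-C_m)+(P_mF_m-R_m)(I-Q)^\top .
\end{split}
\label{eq:identity}
\end{equation}
The first term has norm at most $\eps_\ell/8$, exactly as in \eqref{eq:second}.

For the second term, apply Lemma~\ref{lem:fit} to $F_m$ and to $H$. It shows that $F_mQ_m^\top$ and $C_m$ are both within $5\sqrt k\,\eps_\ell$ of $F_m$. Both have their columns in $\U$. By \eqref{eq:contract} and \eqref{eq:theta}, the second term therefore has norm at most $10\theta\sqrt k\,\eps_\ell\le\eps_\ell/120$. The third term obeys the same bound, with $K$ and $\V$ in place of $H$ and $\U$.

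Thus $\nm{F_m-T_m}\le\eps_\ell/4$. The seven measurements that enter $T_m$ add at most $\eps_\ell/4$, so every new estimate has error at most $\eps_{\ell+1}$.

\textbf{Step 4 (Stopping and counting samples):} As in Step 3 of the proof of Theorem~\ref{thm:single}, the output is correct and only phases with $\eps_\ell\ge\Delta/4$ draw samples. There are $O(M\log_2(8/\Delta))$ measurements, so all logarithms are $O(L)$. By Lemma~\ref{lem:measure}, Stage 1 costs $\tO(d_1d_2k/(\theta\gamma)^2)$ and Stage 2 costs $\tO(Mk_1k_2/\eps_0^2)$. Phase $\ell$ costs
\[
\tO\Big(\frac{M(k_1r+rk_2+r^2)+d_1k_1+k_1^2+d_2k_2+k_2^2}{\eps_\ell^2}\Big).
\]
Substituting \eqref{eq:eps} and \eqref{eq:theta}, and using $r\le k_i\le d_i$ and $\sum_\ell\eps_\ell^{-2}=O(\Delta^{-2})$, gives the theorem.
\end{proof}

\section{Hard Instances}
\label{sec:lower}

This section shows that the additive terms of \eqref{eq:old1} and \eqref{eq:old2} had to change. Fix $\alpha,\beta\in(0,1]$, let $\X=\Z=\{\alpha e_1,\dots,\alpha e_d\}$, and let the noise be standard Gaussian. Each task will have a parameter of the form $\beta e_ie_j^\top$. Then
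\[
r=1,\qquad S_r=S_0=\beta,\qquad\Delta=s(F_m)=\alpha^2\beta .
\]

\begin{proposition}\label{prop:lower}
In each case below there is a family of such instances that satisfies Assumptions~\ref{ass:rank} and~\ref{ass:div} and has the following property. If an algorithm, on every instance of the family, outputs all best pairs within $N$ samples with probability at least $7/8$, then
\begin{enumerate}
\item[(a)] $N\ge d^2/\Delta^2$, for any $d\ge2$ and $M\ge1$, with $k_1=k_2=1$ and $\sigma=\beta$;
\item[(b)] $N\ge Mk^2/(64\Delta^2)$, for any even $k=k_1=k_2\in[4,d]$ and any multiple $M$ of $2k$, with $\sigma=\beta/(4k^2)$.
\end{enumerate}
\end{proposition}

\begin{discussion}
Take $M=\alpha=\beta=1$ in (a). Then \eqref{eq:old1} promises $\tO(d)$ samples, whereas $d^2$ are needed. For \eqref{eq:old2}, take $\beta=1$, $d=k^2$, $M=2k^3$ and $\Delta=k^{-C}$ in (b), and let $k\to\infty$. All logarithms are $O(\log k)$, and the lower bound exceeds the first term of \eqref{eq:old2} by a factor of order $k$. For a large enough constant $C$, it also exceeds any given polynomial in $M$, $d$, $1/S_r$ and $1/\sigma$.

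So \eqref{eq:old2} fails, and adding such a polynomial cannot repair it. This is why our additive terms depend on the arm sets, through $s$ and $\gamma$. \citet{jang2024} study a similar dependence for regret. When $\alpha=1$, the bound in (a) equals the last term of Theorem~\ref{thm:single} and of Theorem~\ref{thm:multi}. The bound in (b) is the middle term of Theorem~\ref{thm:multi} up to a constant.

One point where the argument of \citet{mukherjee2023} breaks down is its first stage. That stage has length $\tau\approx\sqrt{d_1d_2r}/S_r$ and a squared error bound of order $d_1d_2r/\tau$. This exceeds $S_r^2$, so it does not locate the singular subspaces. Their assumption on the score function does not exclude our instances either, since their proofs regard it as met by the $E$-optimal design on the given arms.
\end{discussion}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textbf{Step 1 (One hidden pair):} We use the averaging argument of \citet{auer2002}. Suppose one pair, drawn uniformly from $n\ge4$ candidates, has mean $\Delta$, and all other pairs have mean $0$. Suppose a procedure takes at most $N'$ samples and names this pair with probability at least $3/4$. Let $\Pb_j$ be its law when candidate $j$ is drawn, and $\Pb_0$ its law when all means are $0$. If $N_j$ counts the pulls of candidate $j$, then $\mathrm{KL}(\Pb_0,\Pb_j)=\Delta^2\E_0[N_j]/2$. By the inequalities of Pinsker and Jensen,
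\[
\frac34\le\frac1n\sum_{j}\Pb_j(\text{output }j)\le\frac1n+\frac1n\sum_j\frac\Delta2\sqrt{\E_0[N_j]}\le\frac14+\frac\Delta2\sqrt{\frac{N'}n}.
\]
Hence $N'\ge n/\Delta^2$.

\textbf{Step 2 (Part (a)):} Give all tasks the same parameter $\beta e_ie_j^\top$, with $(i,j)$ arbitrary. Stop the algorithm after $N$ samples and apply Step 1 with $n=d^2$.

\textbf{Step 3 (Part (b)):} For each $i\le k$, give $M/(2k)$ tasks the parameter $\beta e_ie_i^\top$. Each of the other $M/2$ tasks is \emph{free}: it has its own parameter $\beta e_ie_j^\top$ with $i\le k/2<j\le k$. On the first $k$ coordinates, $\bar\Theta=\frac{\beta}{2k}(I+E)$ with $E^2=0$ and $\|E\|_{\mathrm{op}}\le k$. Since $(I+E)^{-1}=I-E$, Assumption~\ref{ass:div} holds with $\sigma=\beta/(4k^2)$.

Draw the free parameters independently and uniformly, and stop the algorithm after $N$ samples. Some free task receives at most $2N/M$ samples in expectation. By Markov's inequality, with probability at least $7/8-1/8$ this task is solved and receives at most $16N/M$ samples. Simulate the other tasks, and give up if this budget would be exceeded. The result is a procedure as in Step 1, with $n=k^2/4$ and $N'=16N/M$.
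\end{proof}

\section{Conclusions and Open Directions}

The leading terms $\tO((d_1+d_2)r/\Delta^2)$ and $\tO(M(k_1+k_2)r/\Delta^2)$ stated by \citet{mukherjee2023} are attainable on all finite spanning arm sets, once the additive terms are corrected. The proof comes down to the inequality \eqref{eq:second} and the identity \eqref{eq:identity}. We have not determined the best dependence of the additive terms on $r$, $k$ and $\gamma$. Also, $\Fit$ solves a nonconvex approximation problem, and it would be useful to have a polynomial-time substitute with a guarantee like Lemma~\ref{lem:fit}.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bhaskara et~al.(2023)]{bhaskara2023}
A.~Bhaskara, S.~Mahabadi and A.~Vakilian.
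Tight bounds for volumetric spanners and applications.
arXiv:2310.00175, 2023.

\bibitem[Du et~al.(2023)]{du2023}
Y.~Du, L.~Huang and W.~Sun.
Multi-task representation learning for pure exploration in linear bandits.
In \emph{ICML}, 2023. arXiv:2302.04441.

\bibitem[Fiez et~al.(2019)]{fiez2019}
T.~Fiez, L.~Jain, K.~Jamieson and L.~Ratliff.
Sequential experimental design for transductive linear bandits.
In \emph{NeurIPS}, 2019.

\bibitem[Goreinov et~al.(1997)]{goreinov1997}
S.~A. Goreinov, N.~L. Zamarashkin and E.~E. Tyrtyshnikov.
Pseudo-skeleton approximations by matrices of maximal volume.
\emph{Mathematical Notes}, 62(4):515--519, 1997.

\bibitem[Hazan and Karnin(2016)]{hazan2016}
E.~Hazan and Z.~Karnin.
Volumetric spanners: an efficient exploration basis for learning.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Jang et~al.(2024)]{jang2024}
K.~Jang, C.~Zhang and K.-S. Jun.
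Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits.
In \emph{ICML}, 2024. arXiv:2402.11156.

\bibitem[Jedra et~al.(2024)]{jedra2024}
Y.~Jedra, W.~R\'eveillard, S.~Stojanovic and A.~Proutiere.
Low-rank bandits via tight two-to-infinity singular subspace recovery.
In \emph{ICML}, 2024. arXiv:2402.15739.

\bibitem[Jun et~al.(2019)]{jun2019bilinear}
K.-S. Jun, R.~Willett, S.~Wright and R.~Nowak.
Bilinear bandits with low-rank structure.
In \emph{ICML}, 2019. arXiv:1901.02470.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
T.~Lattimore, C.~Szepesv\'ari and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In \emph{ICML}, 2020.

\bibitem[Madan et~al.(2019)]{madan2019}
V.~Madan, M.~Singh, U.~Tantipongpipat and W.~Xie.
Combinatorial algorithms for optimal design.
In \emph{COLT}, 2019.

\bibitem[Mukherjee et~al.(2023)]{mukherjee2023}
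S.~Mukherjee, Q.~Xie, J.~P. Hanna and R.~Nowak.
Multi-task representation learning for pure exploration in bilinear bandits.
In \emph{NeurIPS}, 2023. arXiv:2311.00327.

\bibitem[Mukherjee et~al.(2025)]{mukherjee2025}
S.~Mukherjee, Q.~Xie and R.~Nowak.
Multi-task representation learning for fixed budget pure-exploration in linear and bilinear bandits.
\emph{Reinforcement Learning Journal}, 6:1724--1772, 2025.

\bibitem[Shah et~al.(2020)]{shah2020}
D.~Shah, D.~Song, Z.~Xu and Y.~Yang.
Sample efficient reinforcement learning via low-rank matrix estimation.
In \emph{NeurIPS}, 2020. arXiv:2006.06135.

\bibitem[Stojanovic et~al.(2024)]{stojanovic2024}
S.~Stojanovic, Y.~Jedra and A.~Proutiere.
Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation.
arXiv:2410.23434, 2024.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
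\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of the Basic Tools}
\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:strength}]
Given vectors $u,v$, put $a=\sum_xu_xx$, $b=\sum_zv_zz$ and $N=(\Theta b)(a^\top\Theta)$. With $\Theta^+$ the pseudoinverse,
\[
|u^\top Fv|=|a^\top\Theta\,\Theta^+\,\Theta b|\le\|\Theta^\top a\|_2\|\Theta b\|_2/S=\|N\|_F/S .
\]
Also $x^\top Nz=(Fv)_x(u^\top F)_z$. For the design $\lambda$ that attains $\rho$, we get
\[
\|N\|_F^2\le\rho\sum_{x,z}\lambda(x,z)(x^\top Nz)^2\le\rho\,\nm{u^\top F}^2\nm{Fv}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spanner}]
This is the determinant exchange argument used by \citet{madan2019} and \citet{bhaskara2023}. For the zero subspace take $P=0$. Otherwise we may assume the dimension is exactly $n$. Let the columns of $\Phi\in\R^{p\times n}$ be a basis, and let $\phi_1,\dots,\phi_p$ be its rows. Choose a set $J$ of $\min\{2n,p\}$ indices that maximizes the determinant of $\Sigma=\sum_{j\in J}\phi_j\phi_j^\top$. This determinant is positive. Define $P_{ij}=\phi_i^\top\Sigma^{-1}\phi_j$ for $j\in J$, and $P_{ij}=0$ otherwise. The columns of $P$ lie in the subspace and $P\Phi=\Phi$, so $P$ is a projection onto it.

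Row $i$ of $P$ has squared norm $h=\phi_i^\top\Sigma^{-1}\phi_i$. If $i\in J$, then $\phi_i\phi_i^\top\preceq\Sigma$ gives $h\le1$. If $i\notin J$, let $\Sigma'=\Sigma+\phi_i\phi_i^\top$. The $2n+1$ numbers $h_j=\phi_j^\top(\Sigma')^{-1}\phi_j$, for $j\in J\cup\{i\}$, sum to $n$, so some $h_j<1/2$. Adding $i$ to $J$ and then removing this $j$ multiplies the determinant by $(1+h)(1-h_j)>(1+h)/2$. Maximality gives $h\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
The product $PGQ^\top$ involves at most $4nn'$ entries of $G$. Sample each of them $t=\lceil4\eps^{-2}\log(2p/\delta')\rceil$ times. Let $Y$ hold the averages, with zeros elsewhere, and output $PYQ^\top$. The error in entry $(a,b)$ is $\sum_{i,j}P_{ai}Q_{bj}(Y_{ij}-G_{ij})$, and $\sum_{i,j}P_{ai}^2Q_{bj}^2\le1$. This error is thus sub-Gaussian with variance proxy $2/t$. Its absolute value exceeds $\eps$ with probability at most $2e^{-t\eps^2/4}\le\delta'/p$. A union bound over the entries finishes the proof.
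\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
This is the usual $\sqrt n$ amplification of misspecification \citep{lattimore2020}. Let $G'$ be the matrix chosen by $\Fit$ and put $E=G-G'$. Since $G$ itself was a candidate, $\nm E\le2\eps$. Since $PG'=G'$, we have $(I-P)G=E-PE$. Each row of $P$ has $\ell_1$ norm at most $\sqrt{2n}$, so $\nm{E-PE}\le2(1+\sqrt{2n})\eps\le5\sqrt n\,\eps$. The bound for $Q$ follows by transposition.
\end{proof}

\subsection{Remarks on the Diversity Assumption}
\label{app:remarks}

The theorems above do not depend on these two extensions.

\begin{remark}[Unknown $\sigma$]
Suppose $\bar\Theta$ is known to have rank $k$, but its $k$-th singular value $\sigma$ is unknown. Measure $A_1\bar FA_2^\top$ to accuracies $\eta=1,\frac12,\frac14,\dots$ in turn. Each output is the reward matrix of some $\widehat\Theta$, and $\|\widehat\Theta-\bar\Theta\|_F\le\sqrt\rho\,\eta$ by the definition of $\rho$. Stop when the $k$-th singular value $\widehat\sigma$ of $\widehat\Theta$ is at least $3\sqrt\rho\,\eta$. By Weyl's inequality, $|\widehat\sigma-\sigma|\le\sqrt\rho\,\eta$. So we stop at the latest when $4\sqrt\rho\,\eta\le\sigma$, and at the stopping time $\frac23\widehat\sigma\in[\sigma/2,\sigma]$. This gives a valid $\gamma\ge\sigma/(2\sqrt\rho)$. Up to logarithms the cost is $d_1d_2\rho/\sigma^2$, which the last term of Theorem~\ref{thm:multi} absorbs.
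\end{remark}

\begin{remark}[Second-moment diversity]
Assumption~\ref{ass:div} forces $\dim\U=\dim\V$. A weaker condition, in the style of \citet{du2023}, is that all nonzero eigenvalues of $\frac1M\sum_m\Theta_m\Theta_m^\top$ and $\frac1M\sum_m\Theta_m^\top\Theta_m$ are at least a known $\sigma^2$. In that case, draw $q=\lceil8(S_0/\sigma)^2\log(2k/\delta)\rceil$ tasks $m_1,\dots,m_q$ independently and uniformly.

We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012} in the following form. Consider a sum of independent positive semidefinite $n\times n$ matrices of operator norm at most $R$. If its mean is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8R)}$. Apply this on the range of each second moment. With probability at least $1-\delta$, the matrix $[\Theta_{m_1},\dots,\Theta_{m_q}]$ spans the columns of all tasks and has nonzero singular values at least $\sigma\sqrt{q/2}$, and the vertical stack does the same for rows.

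Now $[F_{m_1},\dots,F_{m_q}]$ is the reward matrix of this parameter for the right arms $e_j\otimes z$, and the design value of these enlarged arm sets is at most $q\rho$. By Lemma~\ref{lem:strength}, its strength is at least $\gamma:=\sigma/\sqrt{2\rho}$. In Stage 1, measure its $q$ blocks instead of $\bar F$ and fit $P$ with rank $k_1$. Fit $Q$ to the vertical stack with rank $k_2$. Then \eqref{eq:contract} holds as before, and nothing else about Stage 1 was used. So Theorem~\ref{thm:multi} holds with confidence $1-2\delta$, with its last term multiplied by $q$ and with $\log q$ added to $L$.
\end{remark}

\section{Summary of Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$F_m$, $\bar F$ & reward matrix of task $m$; average over the tasks\\
$H$, $K$ & horizontal and vertical concatenations of the $F_m$\\
$\U$, $\V$ & spans of the columns and of the rows of all $F_m$\\
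$s$, $\gamma$ & lower bounds on the strengths of the $F_m$ and of $\bar F$\\
$\rho$ & $E$-optimal design value of the arm sets\\
$A_1$, $A_2$ & spanners for the linear functions on $\X$ and on $\Z$\\
$P$, $Q$ & fitted spanners (shared and fixed in Section~\ref{sec:multi})\\
$P_m,Q_m,W_1,W_2$ & spanners refitted in each phase, see \eqref{eq:fits}\\
$\eps_\ell$, $\theta$ & accuracy in phase $\ell$; the factor in \eqref{eq:contract}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
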